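\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\dR}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{With Two Helpers, a Bit of Rate Can Be Worth Arbitrarily Many Bits of Entropy-Based Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For source coding with one helper under the entropy-based distortion measure (logarithmic loss), Courtade and Wesel proved that one bit of distortion is worth exactly one bit of the source encoder's rate. We show that with two helpers this exchange rate has no universal bound. We construct explicit finite sources, with growing alphabets, for which the source encoder's rate needed for lossless recovery tends to zero, while the least distortion possible without that encoder, at the same helper rates, tends to infinity. For these sources and equal helper rates of at least $H(X)$, we determine the tradeoff among source rate, excess helper rate and distortion up to an absolute constant factor. No source, with any number of helpers, has a gap of larger order: if the lossless rate is at most $\eta H(X)$, the worst-case distortion without the source encoder is $\eta H(X)$ for one helper and $\Theta(\sqrt{\eta})H(X)$ for two or more.
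\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Background}
A decoder hears from the encoder of a source $X$ and from $k$ helpers that observe correlated sources $Y_1,\dots,Y_k$. It outputs a distribution for each source symbol and pays the negative logarithm of the probability assigned to the true symbol. Fix the helper rates, and let $\delta$ be the rate that the $X$-encoder needs for lossless recovery. We say that the \emph{exchange law} holds if rate $R_x$ and distortion $D$ are achievable exactly when
\begin{align}
R_x+D\geq\delta. \label{eqn:law}
\end{align}
The law is known in the following cases:
\begin{itemize}
\item There is one helper. This is Theorem 2 of Courtade and Wesel \cite{CW}, with $\delta$ given by the Ahlswede-K\"orner-Wyner theorem \cite{AK,Wy}.
\item There are two helpers that are conditionally independent given $X$. This follows from the strengthened CEO converse of Courtade and Weissman \cite[Sec.~3.3]{CWe}.
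\item The two helpers observe a doubly symmetric binary source, and $X$ is their modulo-two sum. This follows from the K\"orner-Marton theorem \cite{KM}; see Example \ref{ex:KM}.
\end{itemize}

Courtade and Wesel closed their paper by suggesting that, under this distortion measure, the regions of more general networks might also be described through simpler networks. The first test is whether (\ref{eqn:law}) holds for two arbitrary helpers. No general formula for $\delta$ is known there, but (\ref{eqn:law}) does not need one. The CEO problem without conditional independence is studied under a block mutual information criterion in \cite{PPM}. Structured codes have been developed for abelian groups \cite{KP,HSP}, non-abelian groups \cite{SP} and bilinear functions \cite{Ma}. To our knowledge, none of these works decides whether (\ref{eqn:law}) holds for two helpers, even up to a constant factor.

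\subsection{Our Contribution}
We prove that a second helper destroys the exchange law, and we find the order of the worst failure.
\begin{itemize}
\item For every $m\geq8$ we construct a two-helper source, built over a field of size $2^L\geq m^3$, with the following property. If both helpers have rate $H(X)+\rho$, where $\rho\geq0$, then the rate distortion region is
\begin{align*}
mR_x+\rho+D\geq L,
\end{align*}
up to absolute constant factors on the right side. One bit from the $X$-encoder thus replaces on the order of $m$ bits of distortion. The converse covers all codes.
\item When the $X$-encoder is silent, the least distortion for these sources is of order $\sqrt{\delta H(X)}$. A short argument shows that it never exceeds $\sqrt{2\delta H(X)}$ for any source. In this sense two helpers are already as bad as any number, up to a constant.
\end{itemize}

In our source, $X$ is the product of $Y_1$ and $Y_2$ in a Heisenberg group. The helpers can cheaply convey almost all parity checks of the central coordinate of $X^n$. Conveying its individual symbols is expensive, because the group is far from commutative. To rule out nonlinear codes we use the theorem of Gowers, Green, Manners and Tao that settled Marton's conjecture \cite{GGMT}.

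Section \ref{sec:problem} gives the definitions, the source and the two theorems. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conc} lists what remains open.

\section{Problem Statement and Results}\label{sec:problem}
Let $(X,Y_1,\dots,Y_k)$ be a memoryless source with finite alphabets, and write $H_X=H(X)$. Logarithms are binary. A reproduction symbol $\hat v$ is a distribution on $\mathcal X$, and $d(x,\hat v)=\log(1/\hat v(x))$.

A code of length $n$ consists of messages $M_0=f_0(X^n)$ and $M_j=f_j(Y_j^n)$ for $1\leq j\leq k$, and a decoder that maps them to $\hat V_1,\dots,\hat V_n$. Its distortion is $\frac1n\sum_i\E\, d(X_i,\hat V_i)$. By \cite[Lemma 1]{CW}, the best decoder has distortion
\begin{align}
\frac1n\sum_{i=1}^nH(X_i|M_0,\dots,M_k). \label{eqn:dist}
\end{align}

\begin{definition}
Let $\bR=(R_1,\dots,R_k)$. The vector $(R_x,\bR,D)$ is achievable if, for some $n$, there is a code with distortion at most $D$ whose messages take at most $2^{nR_x},2^{nR_1},\dots,2^{nR_k}$ values. The region $\mathcal R$ is the closure of the set of achievable vectors.
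\end{definition}

Timesharing shows that $\mathcal R$ is convex. For $k=1$ it is the region of the X-Distortion network of \cite{CW}.

\begin{definition}
For fixed helper rates $\bR$, put
\begin{align*}
\delta(\bR)&=\min\{R_x:(R_x,\bR,0)\in\mathcal R\},\\
\Delta(\bR)&=\min\{D:(0,\bR,D)\in\mathcal R\}.
\end{align*}
\end{definition}

Any code that achieves $(R_x,\bR,D)$ satisfies
\begin{align}
\delta(\bR)\leq\frac1nH(X^n|M_1,\dots,M_k)\leq R_x+D. \label{eqn:block}
\end{align}
For the first inequality, repeat the helpers' code and let the $X$-encoder use Slepian-Wolf binning \cite{SW}. The second follows from (\ref{eqn:dist}). Hence $\delta$ is the lossless rate, and (\ref{eqn:law}) is always necessary. By convexity, the exchange law holds if and only if $\Delta=\delta$.

We now construct the source. Fix an integer $m\geq8$ and a power of two $q=2^L\geq m^3$. Let $V=(\F_{q^m})^4$. Using a basis of $\F_{q^m}$ over $\F_q$, identify $V$ with $\F_q^{4m}$, so that the first $m$ coordinates describe the first of the four components. Define
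\begin{align*}
\beta(a,b)&=\sum_{j=1}^{2m}a^{(j)}b^{(j+2m)}\in\F_q, && a,b\in V,\\
\gamma(t)&=(t,t^3,t^5,t^7)\in V, && t\in\F_{q^m}.
\end{align*}

\begin{definition}\label{def:source}
Let $A,N,S,S'$ be independent, with $A$ uniform on $V$ and $S,S'$ uniform on $\F_q$. With probability $1/m$ the symbol is \emph{marked}, and $N=\gamma(t)$ for a uniform $t$. Otherwise $N$ is uniform on $V$. Put $B=A+N$ and $Z=S+S'+\beta(A,B)$. The \emph{$(m,q)$-Heisenberg source} is
\begin{align*}
Y_1=(A,S),\qquad Y_2=(B,S'),\qquad X=(N,Z).
\end{align*}
\end{definition}

No terminal is told which symbols are marked. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider the $(m,q)$-Heisenberg source, and let $R_x,\rho,D\geq0$. The vector $(R_x,H_X+\rho,H_X+\rho,D)$ belongs to $\mathcal R$ if
\begin{align*}
mR_x+\rho+D\geq4L,
\end{align*}
and only if
\begin{align*}
mR_x+\rho+D\geq2^{-15}L.
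\end{align*}
\end{theorem}

For example, let $m$ be a power of two, $q=m^3$ and $\bR=(H_X,H_X)$. As $m\to\infty$,
\begin{align*}
\delta\leq\frac{12\log m}{m}\to0,\qquad \Delta\geq\frac{3\log m}{2^{15}}\to\infty.
\end{align*}
The ratio $\Delta/\delta$ is at least $2^{-17}m$, which is of order $\log|\mathcal X|/\log\log|\mathcal X|$.

The second theorem says that these sources are extremal. For $0<\eta\leq1$, let $\Gamma_k(\eta)$ be the supremum of $\Delta(\bR)/H_X$ over all finite $k$-helper sources with $H_X>0$ and all rates with $\delta(\bR)\leq\eta H_X$. Theorem 2 of \cite{CW} gives $\Gamma_1(\eta)=\eta$.

\begin{theorem}\label{thm:worst}
For every $k\geq2$ and $0<\eta\leq1$,
\begin{align*}
2^{-21}\sqrt\eta\leq\Gamma_2(\eta)\leq\Gamma_k(\eta)\leq\sqrt{2\eta}.
\end{align*}
\end{theorem}

We have not tried to optimize the constants.

\section{Proofs}\label{sec:proofs}
We write $\bA,\bB,\bN,\bS,\bS',\bZ$ for the sequences of length $n$, and $\Theta\subseteq[n]$ for the set of marked positions. The form $\beta$ acts on sequences position by position. All fields have characteristic two, so addition and subtraction coincide.

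\subsection{Properties of the Source}
We first note that the bilinear term is essential.

\begin{example}\label{ex:KM}
Suppose $X=Y_1+Y_2$ in a vector space over $\F_2$, with $Y_1$ uniform and independent of $X$. This covers Definition \ref{def:source} with $\beta$ replaced by $0$. Each $Y_j$ is independent of $X$, so $I(X^n;M_1,M_2)\leq n\min(R_1,R_2)$. Timesharing between the K\"orner-Marton code \cite{KM} and silence meets this bound. Thus $\Delta=\delta=(H_X-\min(R_1,R_2))^+$.
\end{example}

Let $\mu$ be the distribution of $N$. We use Weil's bound \cite[Thm.~5.38]{LN}: if a polynomial $P$ over a finite field $\mathbb K$ of characteristic two has odd degree $s$, then $|\sum_{t\in\mathbb K}(-1)^{\Tr P(t)}|\leq(s-1)\sqrt{|\mathbb K|}$. Here and below, $\Tr$ is the trace to $\F_2$. The curve $\gamma$ is the familiar small-bias set associated with dual BCH codes.

\begin{lemma}\label{lem:source}
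The Heisenberg source has the following properties.
\begin{enumerate}
\item[(a)] $X$ is independent of $Y_1$, and also of $Y_2$. Moreover, $(4m-2)L\leq H_X\leq(4m+1)L=\log|\mathcal Y_j|$.
\item[(b)] The eightfold convolution of $\mu$ satisfies $\frac12\leq|V|\,\mu^{*8}(x)\leq2$ for all $x\in V$.
\item[(c)] There are jointly distributed $\bN_1,\dots,\bN_{17}$, each distributed as $\bN$, whose sum is uniform on $V^n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) $N$ is independent of $(A,S)$, and also of $(B,S')$. The variable $Z$ is uniform given $(A,N,S)$, and also given $(A,N,S')$. This proves independence and gives $H_X=H(N)+L$. Conditioning on the mark gives $H(N)\geq(1-\frac1m)4mL+L=(4m-3)L$.

(b) A nontrivial character of $V$, composed with $\gamma$, has the form $(-1)^{\Tr P(t)}$ with $\deg P\in\{1,3,5,7\}$. Its mean under $\mu$ is therefore at most $\frac6m q^{-m/2}\leq\frac34|V|^{-1/8}$ in absolute value. By Fourier inversion, $|V|\mu^{*8}(x)$ differs from $1$ by at most $(3/4)^8<\frac12$.

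(c) We treat one position, and use independent copies for the others. By (b), $\mu^{*8}$ is an equal mixture of the uniform distribution and some distribution $\nu$. Draw a uniform element and an independent element with law $\nu$, and put them in random order. Each entry of the resulting pair has law $\mu^{*8}$, and the sum of the two is uniform. Split each entry into eight summands, using the conditional law of eight independent copies of $N$ given their sum. Finally, add an independent seventeenth copy.
\end{IEEEproof}

The next lemma is where noncommutativity enters. For $\xi,z\in\F_q^n$, let $\chi_\xi(z)=(-1)^{\Tr\sum_i\xi_iz_i}$. For fixed $\xi$ and each $x\in V^n$, define an orthogonal operator on the Euclidean space $\mathbb R^{V^n}$ by
\begin{align*}
(U_xf)(b)=\chi_\xi(\beta(x,b))\,f(b+x).
\end{align*}
Direct substitution gives
\begin{align}
U_xU_y=\chi_\xi(\beta(y,x))\,U_{x+y}. \label{eqn:weyl}
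\end{align}
In particular, $U_x^{\mathsf T}=\pm U_x$. Also, $U_x$ and $U_y$ commute or anticommute according as the $\F_2$-bilinear form
\begin{align*}
\Omega_\xi(x,y)=\Tr\sum_i\xi_i\big(\beta(x_i,y_i)+\beta(y_i,x_i)\big)
\end{align*}
equals $0$ or $1$. As in Gowers's work on quasirandom groups \cite{Go}, we obtain cancellation from the absence of small invariant subspaces.

\begin{lemma}\label{lem:operator}
Let $K$ be an additive subgroup of $V^n$ with quotient map $\pi$, and let $r(\xi)$ be the $\F_2$-rank of $\Omega_\xi$ on $K$. For each $\alpha\in V^n/K$, let $f_\alpha,g_\alpha\in\mathbb R^{V^n}$ have norm at most $1$. If $\alpha$ is uniform and independent of $\bN$, then
\begin{align*}
\E\,|\langle U_{\bN}f_{\alpha+\pi\bN},g_\alpha\rangle|\leq2^{\,n/8-r(\xi)/32}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $J(\nu;f,g)$ for the left side when $\bN$ is replaced by $x\sim\nu$. Let $s_{\alpha,x}\in\{\pm1\}$ be the sign of the inner product, and let $x'$ be an independent copy of $x$. By Cauchy-Schwarz,
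\begin{align*}
J(\nu;f,g)^2&\leq\E_\alpha\big\|\E_x\,s_{\alpha,x}U_xf_{\alpha+\pi x}\big\|^2\\
&\leq\E_{\alpha,x,x'}|\langle U_xf_{\alpha+\pi x},U_{x'}f_{\alpha+\pi x'}\rangle|\\
&=J(\nu*\nu;f,f).
\end{align*}
The last step uses (\ref{eqn:weyl}) and the substitution $\alpha\mapsto\alpha+\pi x'$. Apply this inequality three times, and then use Lemma \ref{lem:source}(b) at each position:
\begin{align}
J(\mu^{\otimes n};f,g)^8\leq2^nJ(\mathrm{uniform};f,f). \label{eqn:CS}
\end{align}

Write a uniform $x$ as $x_0+y$, where $x_0\in V^n$ and $y\in K$ are independent and uniform. Fix $\alpha$ and $x_0$, and put
\begin{align*}
\phi=U_{x_0}f_{\alpha+\pi x_0},\qquad Q=\E_y\,U_y\phi\phi^{\mathsf T}U_y^{\mathsf T}.
\end{align*}
The matrix $Q$ is positive semidefinite with trace at most $1$. By (\ref{eqn:weyl}) it commutes with $U_y$ for all $y\in K$, so its top eigenspace $\mathcal E$ is invariant under these operators.

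Suppose $y\in K$ lies outside the radical of $\Omega_\xi$ on $K$. Then $U_{y'}U_yU_{y'}^{-1}=-U_y$ for some $y'\in K$, so $U_y$ has trace zero on $\mathcal E$. Choose one $y$ from each of the $2^{r(\xi)}$ cosets of the radical in $K$. By (\ref{eqn:weyl}), the restrictions of these $U_y$ to $\mathcal E$ are pairwise orthogonal in the trace inner product. They are nonzero, so $(\dim\mathcal E)^2\geq2^{r(\xi)}$. Therefore
\begin{align*}
\E_y\langle U_y\phi,f_\alpha\rangle^2=f_\alpha^{\mathsf T}Qf_\alpha\leq\frac1{\dim\mathcal E}\leq2^{-r(\xi)/2}.
\end{align*}
Thus $J(\mathrm{uniform};f,f)\leq2^{-r(\xi)/4}$, and (\ref{eqn:CS}) completes the proof.
\end{IEEEproof}

An arbitrary code does not come with a subgroup $K$, so we must find one. For distributions $P,P'$ on $\F_2^s$, the entropic Ruzsa distance is
\begin{align*}
\dR[P;P']=H(a+b)-\tfrac12H(a)-\tfrac12H(b),
\end{align*}
where $a\sim P$ and $b\sim P'$ are independent. It is symmetric and satisfies the triangle inequality \cite[Sec.~1]{GGMT}. We write $\dR[P;K]$ when $P'$ is uniform on $K$.

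\begin{theorem}[{\cite[Thm.~1.8]{GGMT}}]\label{thm:PFR}
For any distributions $P,P'$ on $\F_2^s$, there is a subgroup $K$ such that $\dR[P;K]+\dR[P';K]\leq11\,\dR[P;P']$.
\end{theorem}

We need a conditional form. A similar one appears in \cite[Cor.~5.5]{ASSV}.

\begin{lemma}\label{lem:PFR}
Let $(a,M)$ and $(b,M')$ be independent pairs of finite random variables, with $a$ and $b$ uniform on $\F_2^s$. Put
\begin{align*}
\theta=2H(a+b|M,M')-H(a|M)-H(b|M').
\end{align*}
There is a subgroup $K$, with quotient map $\pi$, such that
\begin{align*}
H(\pi a|M)&+I(a;M|\pi a)\\
&+H(\pi b|M')+I(b;M'|\pi b)\leq13\,\theta.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $P_u$ be the law of $a$ given $M=u$, and $P'_v$ the law of $b$ given $M'=v$. Then $\E\,\dR[P_M;P'_{M'}]=\theta/2$. By averaging, some pair $(u,v)$ satisfies
\begin{align*}
\E\,\dR[P_M;P'_v]+\E\,\dR[P_u;P'_{M'}]+11\,\dR[P_u;P'_v]\leq\tfrac{13}2\theta.
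\end{align*}
Apply Theorem \ref{thm:PFR} to $P_u,P'_v$. The triangle inequality gives $\E\,\dR[P_M;K]+\E\,\dR[P'_{M'};K]\leq\frac{13}2\theta$.

If $x\sim P$, adding an independent uniform element of $K$ to $x$ gives entropy $H(\pi x)+\log|K|$. Hence $2\,\dR[P;K]=H(\pi x)+\log|K|-H(x|\pi x)$. Since $H(a|\pi a)=\log|K|$, we obtain $2\,\E\,\dR[P_M;K]=H(\pi a|M)+I(a;M|\pi a)$. The same identity holds for $(b,M')$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
We begin with achievability. The code relies on the fact that a product of two low-degree polynomials has low degree, as does multiplication of shared secrets \cite{BGW}.

\begin{claim}\label{cl:ach}
The region $\mathcal R$ contains the vectors with $(R_x,\rho,D)$ equal to $(0,3L,0)$, $(0,0,L)$ and $(4L/m,0,0)$.
\end{claim}
\begin{IEEEproof}
For the first vector, the helpers send their observations uncoded, which Lemma \ref{lem:source}(a) permits. For the second, they apply the same linear hash to $\bA$ and $\bB$ \cite{KM}. Since $H_X>H(N)$, the decoder recovers $\bN$ with high probability, and the distortion tends to at most $H(Z)=L$.

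For the third, take $n=q$ and $\ell=\lfloor n/m\rfloor$. Let $C,C'\subseteq\F_q^n$ be the Reed-Solomon codes obtained by evaluating the polynomials of degree less than $\ell$ and less than $2\ell$, respectively. View an element of $V^n$ as $4m$ words in $\F_q^n$. Let $K_0$ consist of the elements whose first $m$ words are zero and whose other $3m$ words lie in $C$. Then $\beta(c,e)\in C'$ for all $c,e\in K_0$.

Fix coset representatives for $K_0$. Write $\bA=a_0+c$ and $\bB=b_0+e$, where $a_0,b_0$ are representatives and $c,e\in K_0$. The helpers send
\begin{align*}
M_1&=\big(a_0,\ \bS+\beta(a_0,c)\bmod C'\big),\\
M_2&=\big(b_0,\ \bS'+\beta(e,b_0)\bmod C'\big).
\end{align*}
Each rate equals $(4m+1-(3m+2)\ell/n)L$. Since $\ell\geq n/m-1$ and $n\geq m^3$, we have $(3m+2)\ell\geq3n$. The rates are therefore at most $(4m-2)L\leq H_X$.

Put $w=c+e=\bN+a_0+b_0$. By bilinearity,
\begin{align*}
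\bZ={}&\big(\bS+\beta(a_0,c)\big)+\big(\bS'+\beta(e,b_0)\big)\\
&+\beta(a_0,b_0)+\beta(a_0,w)+\beta(w,b_0)+\beta(c,e).
\end{align*}
Thus $(M_1,M_2,\bN)$ determines $\bZ\bmod C'$, and
\begin{align}
H(\bZ|M_1,M_2,\bN)\leq2\ell L\leq2nL/m. \label{eqn:Z}
\end{align}

The messages also determine the coset $\bN+K_0$, and with it the first of the four components of every $N_i$. At a marked position, that component determines $N_i$. Exactly $q^{3m(\ell-|\Theta|)^+}$ elements of $K_0$ vanish on $\Theta$. Since $|\Theta|$ has mean $n/m$ and variance at most $n/m$,
\begin{align*}
\E(\ell-|\Theta|)^+\leq\tfrac12\E\big||\Theta|-n/m\big|\leq\tfrac12\sqrt{n/m}.
\end{align*}
It follows that
\begin{align*}
\tfrac1nH(\bN|M_1,M_2)&\leq\tfrac1nH(\Theta)+\tfrac32L\sqrt{m/n}\\
&\leq\frac{\log m+3/2}{m}+\frac{3L}{2m}\leq\frac{2L}m,
\end{align*}
where we used $n\geq m^3$ and $L\geq3\log m\geq9$. Together with (\ref{eqn:Z}) and (\ref{eqn:block}), this gives $\delta(H_X,H_X)\leq4L/m$.
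\end{IEEEproof}

A nonnegative vector with $mR_x+\rho+D\geq4L$ dominates a convex combination of these three vectors. This proves the first half of the theorem.

For the converse, fix any code of length $n$ that achieves $(R_x,H_X+\rho,H_X+\rho,D)$, and put
\begin{align*}
W=n(R_x+\rho+D).
\end{align*}
We first show that, within $O(W)$ bits, the messages reveal the cosets of $\bA$ and $\bB$ modulo a common subgroup and nothing more about them.

\begin{claim}\label{cl:linear}
We have $I(M_1;M_2)\leq W$. There is also an additive subgroup $K$ of $V^n$, with quotient map $\pi$, such that
\begin{align*}
W_1&:=H(\pi\bA|M_1)+H(\pi\bB|M_2),\\
W_2&:=I(\bA;M_1|\pi\bA)+I(\bB;M_2|\pi\bB)
\end{align*}
satisfy $W_1+W_2\leq442W$.
\end{claim}
\begin{IEEEproof}
Since $M_2$ is independent of $X^n$, (\ref{eqn:block}) gives $I(M_1;X^n|M_2)\geq n(H_X-R_x-D)$. Subtracting this from $H(M_1)\leq n(H_X+\rho)$ yields
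\begin{align*}
I(M_1;M_2)+H(M_1|M_2,\bN,\bZ)\leq W.
\end{align*}
The sequence $\bZ$ is independent of $(\bA,\bN,M_2)$, so
\begin{align}
I(\bA;M_1|M_2,\bN)&\leq I(\bA;M_1,\bZ|M_2,\bN)\notag\\
&=I(\bA;M_1|M_2,\bN,\bZ)\leq W. \label{eqn:waste}
\end{align}
In the same way, $I(\bB;M_2|M_1,\bN)\leq W$.

Given $(\bA,\bB)$, the messages are independent outputs of two channels: $F$, with input $\bA$ and randomness $\bS$, and $G$, with input $\bB$ and randomness $\bS'$. For fixed $x\in V^n$, define
\begin{align*}
\Phi(x)&=I\big(\bA;F(\bA)\,\big|\,G(\bA+x)\big),\\
\Psi(x)&=I\big(\bA;G(\bA)\,\big|\,F(\bA+x)\big),
\end{align*}
where every channel use has fresh randomness. Inequality (\ref{eqn:waste}) and its counterpart say that $\E\Phi(\bN)\leq W$ and $\E\Psi(\bN)\leq W$.

If $O,O',O''$ are conditionally independent given $\bA$, then
\begin{align*}
I(\bA;O|O',O'')=H(O|O',O'')-H(O|\bA)\leq I(\bA;O|O').
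\end{align*}
The chain rule then gives
\begin{align}
I(\bA;O|O'')\leq I(\bA;O|O')+I(\bA;O'|O''). \label{eqn:tri}
\end{align}
Fix $x_1,\dots,x_{17}$. For $0\leq j\leq17$, let $O_j$ be the output on input $\bA+x_1+\dots+x_j$ of the channel $F$ if $j$ is even, and of $G$ if $j$ is odd. Repeated use of (\ref{eqn:tri}) gives
\begin{align*}
\Phi(x_1+\dots+x_{17})\leq\sum_{j\text{ odd}}\Phi(x_j)+\sum_{j\text{ even}}\Psi(x_j).
\end{align*}
The same holds with $\Phi$ and $\Psi$ exchanged. By Lemma \ref{lem:source}(c), the averages $\bar\Phi,\bar\Psi$ over a uniform $x$ are both at most $17W$.

Let $(\bB',M_2')$ be a copy of $(\bB,M_2)$ that is independent of $(\bA,M_1)$. Then $\bA+\bB'$ is uniform and independent of each pair separately, so
\begin{align*}
\bar\Phi&=I(\bA;M_1|M_2',\bA+\bB')\\
&=H(\bB'|M_2')-H(\bA|M_1,M_2',\bA+\bB')\\
&=H(\bA+\bB'|M_1,M_2')-H(\bA|M_1).
\end{align*}
Similarly, $\bar\Psi=H(\bA+\bB'|M_1,M_2')-H(\bB'|M_2')$. Now apply Lemma \ref{lem:PFR} with $\theta=\bar\Phi+\bar\Psi\leq34W$.
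\end{IEEEproof}

For $T\subseteq[n]$, let $K_T$ be the projection of $K$ onto the positions in $T$, and let $\kappa(T)=\log(|V^T|/|K_T|)$ be its $\F_2$-codimension. The two messages share little information, and this forces $K_T$ to be large for a typical sparse $T$.

\begin{claim}\label{cl:proj}
$\E\,\kappa(\Theta)\leq nL+n+W+W_1$.
\end{claim}
\begin{IEEEproof}
By Claim \ref{cl:linear},
\begin{align*}
I(\pi\bA;\pi\bB|\Theta)&\leq H(\Theta)+I(\pi\bA;\pi\bB)\\
&\leq n+I(M_1;M_2)+W_1\leq n+W+W_1.
\end{align*}
Condition on $\Theta=T$. The coset $\pi\bA$ determines $\bA_T+K_T$, which has entropy $\kappa(T)$, and $\pi\bB$ determines $\bB_T+K_T$. These two cosets differ by $\bN_T$, whose entropy is now $|T|mL$. Hence
\begin{align*}
I(\pi\bA;\pi\bB|\Theta=T)\geq\kappa(T)-|T|mL.
\end{align*}
Averaging and using $\E|\Theta|=n/m$ proves the claim.
\end{IEEEproof}

Next we show that a large $K_T$ hides $\bZ_T$ from the decoder. Put $\lambda=2W_2+4$.

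\begin{claim}\label{cl:hide}
For every fixed $T\subseteq[n]$,
\begin{align*}
2H(\bZ_T|M_1,M_2)\geq|T|(L-1)-1-\frac{8\lambda+n}{m}-\frac{\kappa(T)}{2m}.
\end{align*}
\end{claim}
\begin{IEEEproof}
We give the decoder more information. Let $\tilde M_1=(M_1,\pi\bA)$, $\tilde M_2=(M_2,\pi\bB)$ and $O=(\tilde M_1,\tilde M_2,\bN)$. Define
\begin{align*}
\iota_1=\log\big(|K|\,p(\bA|\tilde M_1)\big),\quad
\iota_2=\log\big(|K|\,p(\bB|\tilde M_2)\big).
\end{align*}
Then $\E[\iota_1+\iota_2]=W_2$. Each of these posteriors is supported on one coset of $K$, so $\E\,2^{-\iota_j}\leq1$. Since $t\leq2^t$, the negative part of $\iota_j$ has mean at most $1$. Thus $\E[\iota_1^++\iota_2^+]\leq\lambda/2$. By Markov's inequality, the event $\mathcal G=\{\iota_1\leq\lambda,\ \iota_2\leq\lambda\}$ has probability at least $\frac12$.

For $\xi\in\F_q^n$, consider the bias
\begin{align*}
\varepsilon(\xi)=\sum_o\big|\E\big[\chi_\xi(\bZ)\one_{\mathcal G}\one\{O=o\}\big]\big|\leq1.
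\end{align*}
For values $u$ of $\tilde M_1$ and $v$ of $\tilde M_2$, put
\begin{align*}
f_u(a)&=\E\big[\chi_\xi(\bS)\one\{\iota_1\leq\lambda,\bA=a\}\,\big|\,\tilde M_1=u\big],\\
g_v(b)&=\E\big[\chi_\xi(\bS'+\beta(b,b))\one\{\iota_2\leq\lambda,\bB=b\}\,\big|\,\tilde M_2=v\big].
\end{align*}
We have $|f_u(a)|\leq p(a|u)$, and $f_u(a)=0$ unless $p(a|u)\leq2^\lambda/|K|$. The same is true of $g_v$, so
\begin{align}
\|f_u\|^2\leq2^\lambda/|K|,\qquad\|g_v\|^2\leq2^\lambda/|K|. \label{eqn:norm}
\end{align}

Given $\bN=x$ and $\bB=b$, the sequences $\bS,\bS'$ are independent, and $\bZ=\bS+\bS'+\beta(b,b)+\beta(x,b)$. Moreover,
\begin{align*}
\E\big[\chi_\xi(\bS)\one\{\iota_1\leq\lambda,\tilde M_1=u\}\,\big|\,\bA=a\big]=|V|^np(u)f_u(a),
\end{align*}
and similarly for $g_v$. Averaging over $b$ gives
\begin{align*}
&\E\big[\chi_\xi(\bZ)\one_{\mathcal G}\one\{O=(u,v,x)\}\big]\\
&\qquad=\mu^{\otimes n}(x)\,|V|^n\,p(u)p(v)\,\langle U_xf_u,g_v\rangle.
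\end{align*}
This vanishes unless the cosets specified by $u$ and $v$ differ by $\pi x$.

For each coset $\alpha$, draw $u_\alpha$ from the law of $\tilde M_1$ given $\pi\bA=\alpha$, and $v_\alpha$ from the law of $\tilde M_2$ given $\pi\bB=\alpha$, all independently. Each coset has probability $|K|/|V|^n$, so
\begin{align*}
\varepsilon(\xi)=|K|\;\E\,\big|\langle U_xf_{u_{\alpha+\pi x}},g_{v_\alpha}\rangle\big|.
\end{align*}
Here the expectation is over these draws, an independent uniform $\alpha$, and an independent $x\sim\mu^{\otimes n}$. Apply Lemma \ref{lem:operator} and (\ref{eqn:norm}) to each outcome of the draws:
\begin{align}
\varepsilon(\xi)\leq2^{\,\lambda+n/8-r(\xi)/32}. \label{eqn:bias}
\end{align}

Now let $\xi$ be supported in $T$, with Hamming weight $\wt(\xi)$. The form $\beta(a,b)+\beta(b,a)$ is nondegenerate on $V$, so $\Omega_\xi$ has $\F_2$-rank $4mL\wt(\xi)$ on $V^T$. Restricting it to $K_T$ lowers the rank by at most $2\kappa(T)$, and its ranks on $K$ and $K_T$ agree. Thus $r(\xi)\geq4mL\wt(\xi)-2\kappa(T)$. Since $\varepsilon(\xi)\leq1$ and $m\geq8$, (\ref{eqn:bias}) yields
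\begin{align*}
\varepsilon(\xi)\leq\varepsilon(\xi)^{8/m}\leq2^{\tau}q^{-\wt(\xi)},\qquad
\tau:=\frac{8\lambda+n}m+\frac{\kappa(T)}{2m}.
\end{align*}
The sum of $q^{-\wt(\xi)}$ over $\xi\in\F_q^T$ is at most $2^{|T|}$. By Fourier inversion on $\F_q^T$,
\begin{align*}
\sum_o\max_z\Pr\{\bZ_T=z,O=o\,|\,\mathcal G\}
&\leq\frac{q^{-|T|}}{\Pr(\mathcal G)}\sum_{\xi\in\F_q^T}\varepsilon(\xi)\\
&\leq2^{\,1+\tau-|T|(L-1)}.
\end{align*}
Conditional entropy is at least the negative logarithm of the best guessing probability. Hence, conditioned on the event $\mathcal G$, the entropy of $\bZ_T$ given $O$ is at least $|T|(L-1)-1-\tau$. Finally,
\begin{align*}
H(\bZ_T|M_1,M_2)\geq H(\bZ_T|O,\one_{\mathcal G})\geq\tfrac12H(\bZ_T|O,\mathcal G),
\end{align*}
which proves the claim.
\end{IEEEproof}

We can now finish the converse. For every fixed $T$,
\begin{align*}
H(\bZ_T|M_1,M_2)\leq nR_x+\sum_{i\in T}H(X_i|M_0,M_1,M_2).
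\end{align*}
Combine this with Claim \ref{cl:hide}, and average the resulting numerical inequalities with weights $\Pr\{\Theta=T\}$. By (\ref{eqn:dist}), the sum over $T$ averages to at most $nD/m$, while $nR_x$ is not reduced. This is the origin of the exchange rate $m$. Multiplying by $m$ and using Claims \ref{cl:proj} and \ref{cl:linear}, we obtain
\begin{align*}
&2n(mR_x+D)\\
&\quad\geq n(L-2)-m-8\lambda-\tfrac12(nL+n+W+W_1)\\
&\quad=\tfrac n2(L-5)-m-32-16W_2-\tfrac12(W+W_1)\\
&\quad\geq\tfrac n2(L-5)-m-32-7073\,W.
\end{align*}
Since $W\leq n(mR_x+\rho+D)$, it follows that
\begin{align*}
7075\,(mR_x+\rho+D)\geq\frac{L-5}2-\frac{m+32}n.
\end{align*}
Repeating a code preserves its rates and distortion, so we may let $n\to\infty$. As $L\geq9$, we have $(L-5)/2\geq2L/9$, and hence
\begin{align*}
mR_x+\rho+D\geq\frac{2L}{9\cdot7075}\geq2^{-15}L.
\end{align*}
A vector in $\mathcal R$ becomes achievable when its components are increased by any positive amount, so the bound extends to $\mathcal R$. This proves Theorem \ref{thm:main}.

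\subsection{Proof of Theorem \ref{thm:worst}}
Take the Heisenberg source with $m=\lceil8/\sqrt\eta\rceil\leq9/\sqrt\eta$, any admissible $q$, and $\bR=(H_X,H_X)$. Theorem \ref{thm:main} and Lemma \ref{lem:source}(a) give
\begin{align*}
\frac{\delta}{H_X}\leq\frac4{m(4m-2)}\leq\eta,\qquad
\frac{\Delta}{H_X}\geq\frac{2^{-15}}{4m+1}\geq2^{-21}\sqrt\eta.
\end{align*}
Adding helpers with constant observations shows that $\Gamma_2\leq\Gamma_k$. The remaining inequality, $\Gamma_k(\eta)\leq\sqrt{2\eta}$, follows from Claim \ref{cl:upper} in the appendix.

\section{Conclusion}\label{sec:conc}
The one-helper theorem of \cite{CW} does not extend to two arbitrary helpers, even if any universal constant is allowed in the exchange of rate for distortion. The worst-case distortion without the $X$-encoder passes from $\delta$ with one helper to order $\sqrt{\delta H(X)}$ with two, and further helpers do not change that order.

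The same sources limit the result of \cite{CWe} that symbolwise reproductions are as good as joint reproductions of the whole block. With two encoders and no conditional independence, the code in Claim \ref{cl:ach} has block logarithmic loss at most $4L/m$ per symbol. Every code with symbolwise reproductions at those rates has loss at least $2^{-15}L$.

Our alphabets grow with $m$, and we do not know whether $\Delta(\bR)/\delta(\bR)$ can be unbounded for one fixed source as $\bR$ varies. We also leave open the best constant in the square-root law for two helpers.

\section*{Appendix}
The argument below fixes a random subset of the source symbols. The device is familiar from the area theorem for EXIT functions \cite{AKB} and from the pinning lemma \cite{Mo}.

\begin{claim}\label{cl:upper}
For every finite source, any number of helpers and all $\bR$, we have $\Delta(\bR)\leq\sqrt{2H_X\delta(\bR)}$.
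\end{claim}
\begin{IEEEproof}
We may assume $H_X>0$. Fix $\epsilon>0$, let $\bR'$ be $\bR$ with $\epsilon$ added to each component, and put $\Delta'=\Delta(\bR')\leq H_X$. By (\ref{eqn:block}), there are helper messages $M=(M_1,\dots,M_k)$ of rates at most $\bR'$ with $H(X^n|M)\leq n(\delta(\bR)+2\epsilon)$.

For $0\leq j<n$, let $e_j$ be the average of $H(X_i|M,X_T)$ over all sets $T$ of size $j$ and all $i\notin T$. The chain rule, averaged over all orderings of $[n]$, gives $\sum_je_j=H(X^n|M)$.

Write $Y_T$ for all the helpers' observations on $T$. Given $T$ and a value $y_T$, form a new code in which the helpers overwrite their observations on $T$ with $y_T$ before encoding. The rates do not change, and each position in $T$ has distortion at most $H_X$. When $y_T$ is drawn from the law of $Y_T$, a position $i\notin T$ has average distortion
\begin{align*}
H(X_i|M,Y_T)=H(X_i|M,Y_T,X_T)\leq H(X_i|M,X_T).
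\end{align*}
The equality holds because $X_T$ is independent of $(X_i,M)$ given $Y_T$. Choosing the best $T$ of size $j$ and the best $y_T$ shows that $\Delta'\leq\frac jnH_X+e_j$. Therefore
\begin{align*}
\delta(\bR)+2\epsilon&\geq\frac1n\sum_{j=0}^{n-1}\Big(\Delta'-\frac jnH_X\Big)^+\\
&\geq\int_0^1(\Delta'-tH_X)^+\,dt=\frac{\Delta'^2}{2H_X}.
\end{align*}
Since $\mathcal R$ is closed, letting $\epsilon\to0$ proves the claim.
\end{IEEEproof}

\end{document}
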